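## A NOTE ON INVERSES OF COMPACTLY LIPSCHITZIAN MAPPINGS

Claude

*Autonomous unpublished manuscript*

We consider bi-Lipschitz homeomorphisms between open subsets of real Banach spaces which are compactly Lipschitzian at every point. When the initial space is $C(K)$, we show that all their inverses are compactly Lipschitzian if and only if $C(K)$ is a Grothendieck space. When it is an infinite dimensional $L_p$ space over a $\sigma$-finite measure, this happens if and only if $p=\infty$.

### 1. INTRODUCTION

Thibault's compactly Lipschitzian mappings [18] are the usual setting for the nonconvex chain rule

$$\partial(g\circ G)(x_0)\subset\bigcup_{y^*\in\partial g(G(x_0))}\partial(y^*\circ G)(x_0),\tag{1}$$

where $g$ is locally Lipschitz. For the approximate subdifferential, (1) was obtained under stronger compactness assumptions by Ioffe [8] and by Jourani and Thibault [10]. The latter authors showed in [11] that compact Lipschitzness suffices in reflexive spaces. A version for Asplund spaces can be found in [17].

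Suppose now that $G$ is also a bi-Lipschitz homeomorphism between open sets. To use (1) in both directions of this change of variables, or to apply it to the solution mapping of the equation $G(x)=y$, one must answer the following question. *Is $G^{-1}$ compactly Lipschitzian as well?* We shall see that a positive answer also rules out abnormal multipliers, that is, it gives

$$0\notin\partial(y^*\circ G)(x_0)\qquad\text{for all } y^*\neq0.\tag{2}$$

In finite dimensions both conclusions are automatic (see [17] for (2), and Kummer [14] for Lipschitz invertibility in terms of Thibault's limit sets). They also hold when $G$ is strictly Fréchet differentiable. Inverse mapping theorems for Gâteaux smooth mappings (see [6] and its references) assume that the derivatives are invertible, whereas Ives and Preiss [9] showed that a Gâteaux derivative of a bi-Lipschitz homeomorphism of $\ell_2$ need not be onto. For compactly Lipschitzian mappings the question does not seem to have been studied.

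We show that, for mappings which are compactly Lipschitzian at every point of their domain, the answer depends on the initial space. It is positive for every Grothendieck space of the form $C(K)$, in particular for $\ell_\infty$ and $L_\infty[0,1]$ (Theorem 5). On $c_0$ and on $\ell_p$, $1\le p<\infty$, the inverse may be nowhere compactly Lipschitzian, and every multiplier may be abnormal at every point (Theorem 7). These two theorems settle the question for all $C(K)$ spaces and for all $L_p$ spaces over $\sigma$-finite measures (Corollary 8).

The positive result is in the spirit of Lotz's theorem [16] that strongly continuous semigroups on $L_\infty$ are uniformly continuous. Its key is Lemma 3, a linear relative of the results of van Douwen and Farah on continuous mappings defined on products (see [4]). The averaging over signs in its proof is adapted from the Josefson–Nissenzweig sequences on products of Kąkol, Sobota and Zdomskyy [12]. The counterexample starts from the twisting idea of [9].

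### 2. DIFFERENCE QUOTIENTS AND LINEARISATIONS

Let $X$ and $Y$ be real Banach spaces, with closed unit balls $B_X$ and $B_Y$. For a mapping $G$ from an open set $U\subset X$ into $Y$ we write

$$G_{x,t}(v)=t^{-1}\bigl(G(x+tv)-G(x)\bigr).$$

We say that $G$ is *compactly Lipschitzian* at $x_0$ if it is Lipschitz near $x_0$ and $(G_{x_n,t_n}(v))_n$ has a norm convergent subsequence whenever $v\in X$, $x_n\to x_0$ and $t_n\downarrow0$. The set $D(x_0;v)$ of all limits so obtained is then nonempty and compact, and

$$\operatorname{dist}\bigl(G_{x,t}(v),D(x_0;v)\bigr)\to0\qquad\text{as }x\to x_0,\ t\downarrow0.\tag{3}$$

This sequential definition is equivalent to the one used in [11] (see [19]): one takes $D(x_0;\cdot)$ as the compact-valued mapping and the distance in (3) as the remainder. We say that $G$ is compactly Lipschitzian *on* $U$ if it is so at every point of $U$.

An *$L$-bi-Lipschitz homeomorphism* $G:U\to V$ will always be a bijection between open sets $U\subset X$ and $V\subset Y$ such that $G$ and $F:=G^{-1}$ are $L$-Lipschitz. We say that $X$ has the *inversion property* if, for every $Y$, every such $G$ which is compactly Lipschitzian on $U$ has an inverse which is compactly Lipschitzian on $V$.

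We shall use the following elementary fact.

**(D)** *Let $\gamma$ be a Lipschitz curve in a Banach space. Suppose that, for almost every $s$, each sequence $t_n^{-1}(\gamma(s+t_n)-\gamma(s))$ with $t_n\downarrow0$ has a convergent subsequence. Then $\gamma$ is differentiable almost everywhere and is the Bochner integral of its derivative.*

Indeed, countably many functionals separate the points of the closed span of the range of $\gamma$, and their compositions with $\gamma$ are differentiable almost everywhere. So the right derivative of $\gamma$ exists almost everywhere. It is bounded and strongly measurable, and the same functionals show that $\gamma$ is its integral.

When $G$ is $L$-Lipschitz and compactly Lipschitzian on $U$, we denote by $J(x)$ the set of linear operators $S:X\to Y$ such that $Sv\in\overline{\operatorname{co}}\,D(x;v)$ for all $v\in X$. These operators have norm at most $L$, and (3) gives, for each $v$,

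$$\sup_{S\in J(x)}\operatorname{dist}\bigl(Sv,\overline{\operatorname{co}}\,D(x_0;v)\bigr)\to0\qquad\text{as }x\to x_0.\tag{4}$$

Our first lemma is a form of the averaging argument of Lindenstrauss and Pełczyński (see [2, Chapter 7]).

**LEMMA 1.** *Let $G$ be Lipschitz and compactly Lipschitzian on $U$, and let $x\in U$. If $T_0v=\lim_{t\downarrow0}G_{x,t}(v)$ exists and is linear on a subspace $X_0$, then $T_0$ extends to an element of $J(x)$. Moreover, if $[x,x+tv]\subset U$, then*

$$G_{x,t}(v)\in\overline{\operatorname{co}}\,\{Sv:\ S\in J(x'),\ x'\in[x,x+tv]\}.$$

**PROOF:** Let $\mathcal M$ be the set of mappings $M:X\to Y$ with $M(0)=0$ and $M(a+v)-M(a)\in\overline{\operatorname{co}}\,D(x;v)$ for all $a,v\in X$. It is convex, and compact for pointwise convergence. The translations $\tau_aM=M(a+\cdot)-M(a)$ are commuting continuous affine mappings of $\mathcal M$ into itself.

As $G_{x,t}(a+v)-G_{x,t}(a)=G_{x+ta,t}(v)$, the pointwise limit of $G_{x,t}$ along an ultrafilter with $t\downarrow0$ is an element of $\mathcal M$ extending $T_0$. The set of such elements is invariant under $\tau_a$ for $a\in X_0$. By the Markov–Kakutani theorem, the set

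$$\{M\in\mathcal M:\ M(\cdot+a)=M+T_0a\ \text{ for all }a\in X_0\}$$

is therefore nonempty. It is compact, convex and invariant under all the $\tau_a$, so it contains a common fixed point. This fixed point is additive and Lipschitz, hence linear, and it is the required extension.

For the last assertion, apply (D) to $s\mapsto G(x+sv)$ and use the first assertion with $X_0=\mathbb Rv$. □

Let $G:U\to V$ be a bi-Lipschitz homeomorphism. A *separable pair* consists of separable closed subspaces $X_0\subset X$ and $Y_0\subset Y$ with $G(U\cap X_0)=V\cap Y_0$. Taking closed spans of images under $G$ and $F$ alternately, one finds a separable pair containing any given countable sets. A point $x\in U\cap X_0$ is *regular* for the pair if the restriction of $G$ to $U\cap X_0$ has a Gâteaux derivative at $x$ which maps $X_0$ onto $Y_0$.

**LEMMA 2.** *Let $G:U\to V$ be an $L$-bi-Lipschitz homeomorphism which is compactly Lipschitzian on $U$. Assume that*

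(a) *the restriction of $F$ to each segment in $V$ is differentiable almost everywhere;*

(b) *whenever regular points of a separable pair $(X_0,Y_0)$ converge to a point of $U$, and the corresponding derivatives $T_n$ converge pointwise on $X_0$ to $T$, one has $T(X_0)=Y_0$.*

*Then $F$ is compactly Lipschitzian on $V$.*

**PROOF:** Fix $w\in Y$, $y_n\to y_0\in V$ and $t_n\downarrow0$. Choose a separable pair with $w$ and all the $y_n$ in $Y_0$. Let $\Omega$ be the set of points $y$ at which the restriction of $F$ to $V\cap Y_0$ has a Gâteaux derivative $F'(y):Y_0\to X_0$.

We begin with a standard mean value argument (compare [2, Chapter 6]). Let $(w_i)$ be dense in $B_{Y_0}$, let $s,s_1,s_2,\dots$ be independent and uniformly distributed on $[0,1]$, and put $\eta=\sum2^{-i}s_iw_i$. Given a segment $[y,y+tw]\subset V\cap Y_0$ and a small $\rho>0$, set $\xi=y+stw+\rho\eta$.

By (a) and Fubini's theorem, $F$ almost surely has a derivative at $\xi$ in the direction of each rational combination of the $w_i$. This derivative is almost surely additive in the direction. To see this, compose $F$ with countably many functionals separating the points of $X_0$ and apply Rademacher's theorem on translates of $\operatorname{span}(w_1,\dots,w_d)$. Since $F$ is Lipschitz, it follows that $\xi\in\Omega$ almost surely. Integration in $s$ gives $\mathbb E\,F'(\xi)w=\mathbb E\,F_{y+\rho\eta,t}(w)$. Letting $\rho\downarrow0$, we obtain

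$$F_{y,t}(w)\in\overline{\operatorname{co}}\,\{F'(y')w:\ y'\in\Omega\cap O\}\tag{5}$$

for every open set $O$ containing the segment.

Let $y\in\Omega$, $x=F(y)$ and $v\in X_0$. Since $F_{y,t}(G_{x,t}(v))=v$, every cluster point $z$ of $G_{x,t}(v)$ as $t\downarrow0$ satisfies $F'(y)z=v$. Cluster points exist along every sequence, and $F'(y)$ is injective. Hence $F'(y)$ is onto, and $x$ is regular with derivative $F'(y)^{-1}$.

Now let $y_k'\in\Omega$ tend to $y_0$ and put $T_k=F'(y_k')^{-1}$. By (3) and the separability of $X_0$, a subsequence of $(T_k)$ converges pointwise to some $T$. By (b) we have $w=Tu$ for some $u\in X_0$, and along the subsequence

$$\|F'(y_k')w-u\|\le L\|Tu-T_ku\|\to0.$$

So every such sequence $(F'(y_k')w)$ has a convergent subsequence. The set $C$ of all their cluster points is therefore compact, and $\operatorname{dist}(F'(y)w,C)\to0$ as $y\to y_0$ in $\Omega$. By (5), the distance from $F_{y_n,t_n}(w)$ to the compact set $\overline{\operatorname{co}}\,C$ tends to zero, which completes the proof. □

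### 3. INVERSION IN GROTHENDIECK SPACES OF CONTINUOUS FUNCTIONS

A Banach space is a *Grothendieck space* if $w^*$-convergent sequences in its dual converge weakly. Among the spaces $C(K)$, with $K$ compact Hausdorff, examples are $\ell_\infty$, $\ell_\infty/c_0$ and $L_\infty$ of a $\sigma$-finite measure (see [5]). We identify $C(K)^*$ with the space of Radon measures.

We need three classical results (see [1]), in which $\lambda$ is a finite measure.

- A bounded subset of $L_1(\lambda)$ is relatively weakly compact if and only if it is uniformly integrable (Dunford and Pettis).
- Every bounded sequence in $L_1(\lambda)$ has a subsequence $(f_k)$ for which there are disjoint sets $B_k$ such that $(f_k-f_k1_{B_k})$ converges weakly (the subsequence splitting lemma).
- Every bounded sequence in a Banach space has a subsequence which is weakly Cauchy or equivalent to the unit vector basis of $\ell_1$ (Rosenthal).

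**LEMMA 3.** *Let $X=C(K)$ be a Grothendieck space. Let $R_j:X\to Y$ be bounded linear operators such that $\{R_jv:j\in\mathbb N\}$ is relatively compact for each $v\in X$, and let $y_k^*\in B_{Y^*}$. Then there is an infinite set $\Lambda\subset\mathbb N$ such that*

$$(R_{j_n}-R_{j_n'})^*(y^*_{k_n}-y^*_{k_n'})\to0\quad\text{weakly}$$

*whenever $j_n,j_n',k_n,k_n'$ tend to infinity in $\Lambda$.*

**PROOF:** The measures $\nu_{jk}=R_j^*y_k^*$ form a bounded subset of $L_1(\lambda)$, where $\lambda=\sum2^{-j-k}|\nu_{jk}|$. The splitting lemma and a diagonal argument give an infinite set $\Lambda_0$ and decompositions

$$\nu_{jk}=g_{jk}+h_{jk},\qquad\|h_{jk}\|\le\|\nu_{jk}\|\qquad(k\in\Lambda_0),$$

such that, for each $j$, the sequence $(g_{jk})_k$ converges weakly and $\lambda\{h_{jk}\ne0\}\to0$. Let $\rho_j$ be the class of $(h_{jk})_{k\in\Lambda_0}$ in the space of bounded sequences in $L_1(\lambda)$ modulo null sequences. The norm of this space is $\limsup_k\|\cdot\|$.

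We claim that no subsequence $(\rho_{j_i})$ is equivalent to the basis of $\ell_1$. Suppose that $\|\sum\alpha_i\rho_{j_i}\|\ge\delta\sum|\alpha_i|$ for all finite sums, with $\delta>0$. Fix $m$. For $\sigma\in\{-1,1\}^m$ put $\nu_k^\sigma=m^{-1}\sum_{i\le m}\sigma_i\nu_{j_ik}$, and define $g_k^\sigma$ and $h_k^\sigma$ likewise. Then $\limsup_k\|h_k^\sigma\|\ge\delta$.

Choose $\eta\in(0,1/m)$ such that $\int_B|g_k^\sigma|\,d\lambda\le\delta/4$ for all $\sigma$ and $k$ whenever $\lambda(B)\le\eta$. For each fixed $f\in L_1(\lambda)$ we have $\|f+h_k^\sigma\|-\|f\|-\|h_k^\sigma\|\to0$ as $k\to\infty$. So we can choose indices $k(\sigma)$, one after another, such that

$$\Bigl\|2^{-m}\sum_\sigma h^\sigma_{k(\sigma)}\Bigr\|\ge\delta/2$$

and the set $B=\bigcup_\sigma\{h^\sigma_{k(\sigma)}\ne0\}$ has measure at most $\eta$. Then $\theta_m=2^{-m}\sum_\sigma\nu^\sigma_{k(\sigma)}$ satisfies $\int_B|\theta_m|\,d\lambda\ge\delta/4$. Hence $(\theta_m)$ is not uniformly integrable.

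On the other hand, let $v\in X$ and let $P$ be a finite $\varepsilon$-net of $\{R_jv:j\in\mathbb N\}$. Grouping the vectors $R_{j_i}v$ according to a nearest point of $P$, we get

$$|\langle\theta_m,v\rangle|\le2^{-m}\sum_\sigma\Bigl\|m^{-1}\sum_{i\le m}\sigma_iR_{j_i}v\Bigr\|\le\varepsilon+m^{-1/2}\sum_{z\in P}\|z\|.$$

Thus $(\theta_m)$ is $w^*$-null, hence weakly null, hence uniformly integrable. This contradiction proves the claim.

By Rosenthal's theorem, $(\rho_j)_{j\in\Lambda}$ is weakly Cauchy for some infinite $\Lambda\subset\Lambda_0$. Fix $v\in X$. The elements $a_j=(\langle y_k^*,R_jv\rangle)_{k\in\Lambda_0}$ form a relatively compact subset of $\ell_\infty(\Lambda_0)$. Modulo the subspace $c$ of convergent sequences, $a_j$ equals $(\int vh_{jk}\,d\lambda)_k$. So its class in $\ell_\infty(\Lambda_0)/c$ is the image of $\rho_j$ under a fixed bounded operator. Being weakly Cauchy along $\Lambda$ and relatively compact, these classes converge in norm along $\Lambda$.

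Consequently each subsequence of $(a_{j_n}-a_{j_n'})$ has a further subsequence converging uniformly to some $b\in c$. As $b(k_n)-b(k_n')\to0$, the sequence in the statement tends to zero at $v$. It is thus $w^*$-null, and therefore weakly null. □

For a positive Radon measure $\mu$ on $K$ we put

$$W_\mu=\Bigl\{v\in B_{C(K)}:\ \int|v|\,d\mu\le1\Bigr\}.$$

The next result says that, on a suitable set of this form, a compactly Lipschitzian mapping has locally only finitely many linearisations, up to a finite set of vectors and a small error.

**PROPOSITION 4.** *Let $X=C(K)$ be a Grothendieck space, let $G:U\to Y$ be Lipschitz and compactly Lipschitzian on $U$, and let $x_0\in U$ and $\varepsilon>0$. Then there exist an open ball $U_0\subset U$ centred at $x_0$, a positive Radon measure $\mu$, a finite set $\mathcal A$ of bounded operators from $X$ into $Y$ and a finite set $P\subset Y$ with the following property. For all $x\in U_0$ and $S\in J(x)$ there is $A\in\mathcal A$ such that*

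$$(S-A)(W_\mu)\subset P+\varepsilon B_Y.\tag{6}$$

**PROOF:** Suppose not. Direct the quadruples $\alpha=(U_0,\mu,\mathcal A,P)$ by letting $U_0$ decrease and the other entries increase, and let $\mathcal U$ be an ultrafilter containing all the tails. For each $\alpha$ there are $x_\alpha\in U_0$ and $S_\alpha\in J(x_\alpha)$ for which (6) fails for every $A\in\mathcal A$. By (4), $(S_\alpha)$ converges pointwise along $\mathcal U$ to a bounded operator $T$. Put $R_\alpha=S_\alpha-T$.

Eventually $T\in\mathcal A$, so we may choose $v_\alpha\in W_\mu$ with

$$z_\alpha:=R_\alpha v_\alpha\notin P+\varepsilon B_Y.$$

Along $\mathcal U$ we have $R_\alpha\to0$ pointwise and $\int|v_\alpha|\,d\nu\to0$ for every positive Radon measure $\nu$. Also, $z_\alpha$ has a $w^*$-limit $z^{**}\in Y^{**}$.

We have $\operatorname{dist}(z_\alpha,\mathbb Rz^{**})>\varepsilon/4$ for $\mathcal U$-almost all $\alpha$. Otherwise, bounded subsets of $\mathbb Rz^{**}$ being relatively compact, the vectors $z_\alpha$ indexed by some member of $\mathcal U$ would form a set of diameter at most $\varepsilon$. This is impossible, because $P$ eventually contains any given one of them. By the Hahn–Banach theorem, for almost all $\alpha$ there is $y^*\in B_{Y^*}$ with $\langle z^{**},y^*\rangle=0$ and $\langle y^*,z_\alpha\rangle>\varepsilon/4$.

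We can now choose $\alpha_n$ and $y_n^*\in B_{Y^*}$ inductively so that, writing $n$ for $\alpha_n$,

$$\|x_n-x_0\|<1/n,\qquad\langle z^{**},y_n^*\rangle=0,\qquad\langle y_n^*,z_n\rangle>\varepsilon/4,$$

and, for all $j,k<n$,

$$\|R_nv_k\|<1/n,\qquad|\langle y_k^*,z_n\rangle|<1/n,\qquad\int|v_n|\,d|R_j^*y_k^*|<1/n.$$

Indeed, each requirement on $\alpha_n$ is met by almost all $\alpha$.

By (4), Lemma 3 applies to $(R_n)$ and $(y_n^*)$. Let $\Lambda$ be the set it provides and let $\lambda=\sum2^{-j-k}|R_j^*y_k^*|$. For consecutive elements $i<j<l$ of $\Lambda$ put $\Delta_j=(R_j-R_l)^*(y_j^*-y_i^*)$. The sequence $(\Delta_j)$ is weakly null, so it is uniformly integrable in $L_1(\lambda)$. Since $|v_j|\le1$ and $\int|v_j|\,d\lambda\to0$, it follows that $\langle\Delta_j,v_j\rangle\to0$. But

$$\langle\Delta_j,v_j\rangle=\langle y_j^*,z_j\rangle-\langle y_i^*,z_j\rangle-\langle y_j^*-y_i^*,R_lv_j\rangle\ge\varepsilon/4-3/j,$$

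a contradiction. □

We come to the main theorem.

**THEOREM 5.** *Let $C(K)$ be a Grothendieck space and let $G$ be a bi-Lipschitz homeomorphism from an open set $U\subset C(K)$ onto an open subset $V$ of a Banach space. If $G$ is compactly Lipschitzian on $U$, then $G^{-1}$ is compactly Lipschitzian on $V$.*

**PROOF:** Let $L$ be a Lipschitz constant of $G$ and $F$. We verify the two assumptions of Lemma 2.

*Assumption* (a). Parametrise a compact segment in $V$ as $y+sw$, $s\in I$, with $\|w\|\le1/(2L)$, and put $\gamma(s)=F(y+sw)$. For each integer $m\ge1$, cover $\gamma(I)$ by finitely many of the balls given by Proposition 4 with $\varepsilon=1/m$. This involves countably many measures $\mu$. For each of them, $\gamma$ is a Lipschitz curve in the Hilbert space $L_2(\mu)$. So, at almost every interior point $s$ of $I$, it is differentiable in all these spaces.

Fix such an $s$, let $t_j\downarrow0$, and put

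$$x=\gamma(s),\qquad u_j=t_j^{-1}(\gamma(s+t_j)-\gamma(s)),\qquad G_j=G_{x,t_j}.$$

Then $\|u_j\|\le1/2$ and $G_j(u_j)=w$. By (D) it suffices to show that $(u_j)$ has a norm convergent subsequence. If it has none, we may assume that $\|u_i-u_j\|\ge\delta>0$ for $i\ne j$.

Take $\varepsilon=1/m<\delta/(9L)$ and a ball $U_0$ of the $m$th cover containing $x$, with its data $\mu,\mathcal A,P$. The sequence $(u_j)$ converges in $L_1(\mu)$. After discarding finitely many terms, we thus have $u_i-u_j\in W_\mu$ and $x+t_ju_i\in U_0$ for all $i,j$. Lemma 1 and (6) give

$$G_j(u_i)-w=G_{x+t_ju_j,t_j}(u_i-u_j)\in(\operatorname{co}\mathcal A)(u_i-u_j)+\operatorname{co}P+\varepsilon B_Y,$$

because the last set is closed and convex. The sets $\operatorname{co}\mathcal A$ and $\operatorname{co}P$ have finite $\varepsilon/2$-nets. By Ramsey's theorem we may therefore pass to a subsequence and find a single operator $A$ and a single vector $b$ such that

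$$\|G_j(u_i)-w-A(u_i-u_j)-b\|\le2\varepsilon\qquad\text{for all }i<j.\tag{7}$$

Since $G$ is compactly Lipschitzian at $x$, there are $1<i<i'$ with $\|G_i(u_1)-G_{i'}(u_1)\|\le\varepsilon$. Using (7) for the pairs $(1,i)$ and $(1,i')$, we get $\|A(u_i-u_{i'})\|\le5\varepsilon$. Using it for $(i,j)$ and $(i',j)$ with $j>i'$, we then get

$$\delta/L\le\|G_j(u_i)-G_j(u_{i'})\|\le9\varepsilon,$$

contrary to the choice of $\varepsilon$.

*Assumption* (b). Let $x_n\to x_0\in U$ be regular points of a separable pair $(X_0,Y_0)$, whose derivatives $T_n$ converge pointwise to $T$. Then $\|Tv\|\ge\|v\|/L$ on $X_0$. Apply Proposition 4 at $x_0$ with $\varepsilon<1/(12L)$. By Lemma 1, each $T_n$ extends to some $S_n\in J(x_n)$. Passing to a subsequence, we may assume that all the $S_n$ satisfy (6) with the same $A$. Subtracting and taking the limit, we see that $R=T_1-T$ satisfies

$$R(W_\mu\cap X_0)\subset P-P+2\varepsilon B_Y.\tag{8}$$

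We claim that, for each $s\in[0,1]$, the operator $T+sR:X_0\to Y_0$ has closed range and finite dimensional kernel. Recall from [15, Proposition 2.c.4] that an operator which is not bounded below on any closed subspace of finite codimension has arbitrarily small norm on a suitable infinite dimensional subspace. So, if the claim fails, $T+sR$ has norm at most $\varepsilon$ on an infinite dimensional closed subspace $X_1\subset X_0$.

The canonical mapping $C(K)\to L_1(\mu)$ is absolutely summing. By the Dvoretzky–Rogers theorem it is not bounded below on any infinite dimensional subspace. Applying the quoted result again, we may shrink $X_1$ so that $B_{X_1}\subset W_\mu$. Take an infinite $1/2$-separated subset of $B_{X_1}$. By (8), two of its elements $v,v'$ satisfy $\|R(v-v')\|\le4\varepsilon$, and so

$$1/(2L)\le\|T(v-v')\|\le\|(T+sR)(v-v')\|+\|R(v-v')\|\le6\varepsilon.$$

This contradiction proves the claim.

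The index, finite or not, is locally constant on the set of semi-Fredholm operators [13, Chapter IV, §5]. Hence $T$ has the same index as the isomorphism $T_1$, namely zero. Since $T$ is injective, it is onto. □

### 4. ABNORMAL MULTIPLIERS AND THE FAILURE OF INVERSION

Let $f$ be a real function which is Lipschitz near $x_0$. Its approximate subdifferential can be described as follows (see [7]). One has $x^*\in\partial_Af(x_0)$ if and only if, for every finite dimensional subspace $E\subset X$ and every $\varepsilon>0$, there is $x$ with $\|x-x_0\|<\varepsilon$ and

$$\liminf_{t\downarrow0}f_{x,t}(v)\ge\langle x^*,v\rangle-\varepsilon\|v\|\qquad\text{for all }v\in E.\tag{9}$$

We denote by $\partial_F$ the limiting Fréchet subdifferential, as in [11]. Both $\partial_Af(x_0)$ and $\partial_Ff(x_0)$ contain the $w^*$-limit of any $w^*$-convergent sequence of Fréchet derivatives $f'(x_n)$ with $x_n\to x_0$.

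**LEMMA 6.** *Let $G:U\to V$ be an $L$-bi-Lipschitz homeomorphism whose inverse is compactly Lipschitzian at $G(x_0)$. Then $\|y^*\|\le L\|x^*\|$ whenever $x^*\in\partial_A(y^*\circ G)(x_0)$.*

**PROOF:** Fix $w\in B_Y$ and $\varepsilon>0$. By (3) applied to $F$, there is a finite set $P\subset LB_X$ such that $F_{G(x),t}(w)\in P+\varepsilon B_X$ for all $x$ near $x_0$ and all small $t>0$. Choose such an $x$ for which (9) holds with $f=y^*\circ G$ and $E=\operatorname{span}P$.

Along some sequence $t\downarrow0$, the vectors $u_t=F_{G(x),t}(w)$ stay within $\varepsilon$ of one $v\in P$. Since $G_{x,t}(u_t)=w$, we obtain

$$\langle y^*,w\rangle\ge\langle x^*,v\rangle-\varepsilon\|v\|-\varepsilon L\|y^*\|\ge-L\|x^*\|-\varepsilon L(1+\|y^*\|).$$

Let $\varepsilon\downarrow0$ and take the infimum over $w$. □

**THEOREM 7.** *Let $Z$ be $c_0$ or $\ell_p$, $1\le p<\infty$. There is a bi-Lipschitz homeomorphism $G$ of $Z$ onto itself such that $\{G_{x,t}(v):x\in Z,\ t>0\}$ is relatively compact for each $v\in Z$, and*

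$$0\in\partial_F(y^*\circ G)(x)\cap\partial_A(y^*\circ G)(x)\qquad\text{for all }x\in Z\text{ and }y^*\in Z^*.$$

*In particular, $G$ is compactly Lipschitzian everywhere and $G^{-1}$ is compactly Lipschitzian nowhere.*

**PROOF:** Let $(e_k)$ be the unit vector basis, and let $\pi_N$ be the natural projection onto $Z_N=\operatorname{span}(e_1,\dots,e_N)$. A mapping has *order* $N$ if it is of the form $x\mapsto x+h(\pi_Nx)$ with $h:Z_N\to Z_N$ of class $C^1$. It then has every larger order as well.

Call an invertible linear operator $T$ of finite order *admissible* if $\|T\|\le2$, $\|T^{-1}\|\le2$ and $Te_k\in Z_{2k}$ for all $k$. Let $\mathcal S$ be the set of operators that can be joined to the identity by a piecewise $C^1$ path of admissible operators of a common order. The set $\mathcal S$ is norm separable. Each set $\mathcal Sv$ is relatively compact, since for every $m$ it lies within $2\|v-\pi_mv\|$ of a bounded subset of $Z_{2m}$.

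*Step 1. For all $y^*\in Z^*$ and $m\ge1$ there is $T\in\mathcal S$ with $\langle y^*,Te_k\rangle=0$ for $k\le m$.*

Simultaneous rotations of disjoint coordinate planes have norm at most $\sqrt2$, and signed permutations of the basis are isometries. Let $\kappa$ be a permutation of $\{1,\dots,2m\}$ with $\kappa(k)\le2k$ for all $k$. We show, by induction on its number of inversions, that $\mathcal S$ contains an operator $\Pi$ of order $2m$ with $\Pi e_k=\pm e_{\kappa(k)}$ for $k\le 2m$.

If $\kappa(i)>\kappa(i+1)$, exchanging these two values gives a permutation of the same kind with fewer inversions. Let $\Pi'\in\mathcal S$ correspond to it, and compose $\Pi'$ on the right with the rotations of the plane $(e_i,e_{i+1})$ through angles from $0$ to $\pi/2$. These operators are admissible because $\kappa(i+1)<\kappa(i)\le2i$, and the last of them is the required $\Pi$.

Now take $\kappa$ with $\kappa(k)=2k$ for $k\le m$. Compose $\Pi$ on the left with a path of rotations of the planes $(e_{2k-1},e_{2k})$, $k\le m$, which bring each $e_{2k}$ into $\ker y^*$. These rotations preserve every $Z_{2k}$, so the path is admissible. Its end point is the required $T$.

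*Step 2. Construction of approximations.*

Choose a sequence $(a_n,T_n)$ in $Z\times\mathcal S$, with the $a_n$ distinct, which has every point of $Z\times\mathcal S$ as a cluster point. Starting from the identity $G_0$, we construct mappings $G_n$ of increasing orders $N_n$ such that, for all $x$,

(i) $G_n'(x)\in\mathcal S+\mathcal E_n$;

(ii) $G_n'(a_n)=T_n$;

(iii) $\|G_n(x)-G_{n-1}(x)\|\le2^{-n}\min\{1,\|x-a_1\|^2,\dots,\|x-a_{n-1}\|^2\}$.

Here $\mathcal E_0=\{0\}$, and $\mathcal E_n$ is the set of sums $E_1+\dots+E_n$ of operators with $E_k=\pi_{N_k}E_k\pi_{N_k}$ and $\|E_k\|\le2^{-k-2}$.

Suppose that $G_{n-1}$ has been constructed. We can join $G_{n-1}'(a_n)$ to $\mathcal S$ by a segment in $\mathcal S+\mathcal E_{n-1}$, and then to $T_n$ inside $\mathcal S$. After reparametrising, this gives a $C^1$ path $Q:\mathbb R\to\mathcal S+\mathcal E_{n-1}$ with

$$Q(s)=G_{n-1}'(a_n)\ \text{ for }s\le0,\qquad Q(s)=T_n\ \text{ for }s\ge1.$$

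Choose $N=N_n$, larger than the previous orders, such that all the $Q(s)$ have order $N$ and $\pi_Na_n\ne\pi_Na_k$ for $k<n$. Let $|\cdot|$ be the Euclidean norm of $Z_N$. For $\beta,r>0$ put

$$\xi=\pi_N(x-a_n),\qquad\varphi(\xi)=\beta\log(r/|\xi|),$$

$$G_n(x)=G_{n-1}(x)+\bigl(Q(\varphi(\xi))-Q(0)\bigr)\xi,$$

the added term being zero for $\xi=0$. This term vanishes for $|\xi|\ge r$ and equals $(T_n-Q(0))(x-a_n)$ for small $|\xi|$. So $G_n$ has order $N$, and $G_n'(x)=T_n$ when $\xi=0$, which gives (ii).

For $0<|\xi|<r$ we have

$$G_n'(x)v=Q(\varphi(\xi))v+\bigl(G_{n-1}'(x)-G_{n-1}'(a_n)\bigr)v-\beta\,\frac{\xi\cdot\pi_Nv}{|\xi|^2}\,Q'(\varphi(\xi))\xi.$$

The last two terms define an operator $E_n=\pi_NE_n\pi_N$. Since $G_{n-1}'(x)$ is a continuous function of $\pi_Nx$, we have $\|E_n\|\le2^{-n-2}$ when $\beta$ and $r$ are small. This gives (i).

Finally, the added term is $O(r)$ uniformly in $x$. For small $r$ it vanishes on fixed neighbourhoods of $a_1,\dots,a_{n-1}$. So (iii) holds once $r$ is small enough.

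*Step 3. Passage to the limit.*

By (i), $G_n'(x)$ is invertible, and both it and its inverse have norm at most $4$. Hadamard's global inversion theorem, applied in $Z_{N_n}$, shows that $G_n$ is a diffeomorphism of $Z$. It is thus $4$-bi-Lipschitz. By (iii), $(G_n)$ converges uniformly to a mapping $G$ satisfying the same two Lipschitz estimates. The range of $G$ is closed and dense, so $G$ is onto.

Let $C$ be the compact set of all sums $\sum2^{-k-2}z_k$ with $z_k\in B_Z\cap Z_{N_k}$. By (i), the difference quotients of every $G_n$ in the direction $v$ lie in the compact set $\overline{\operatorname{co}}(\mathcal Sv+\|v\|C)$. So do those of $G$.

By (iii) we have $\|G(x)-G_n(x)\|\le\|x-a_n\|^2$, so $G$ has Fréchet derivative $T_n$ at $a_n$. Given $x$, $y^*$ and $m$, take $T$ from Step 1 and choose $n(m)$ with

$$\|a_{n(m)}-x\|+\|T_{n(m)}-T\|<1/m.$$

The functionals $T_{n(m)}^*y^*=(y^*\circ G)'(a_{n(m)})$ are bounded and tend to zero on each $e_k$, so they are $w^*$-null. Hence $0$ belongs to both subdifferentials at $x$. The assertion about $G^{-1}$ follows from Lemma 6. □

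Combining the two theorems, we obtain the announced characterisation.

**COROLLARY 8.** *For $X=C(K)$, with $K$ compact Hausdorff, the following are equivalent:*

(i) *$X$ is a Grothendieck space;*

(ii) *$X$ has the inversion property;*

(iii) *every bi-Lipschitz homeomorphism $G:U\to V$, with $U\subset X$, which is compactly Lipschitzian on $U$ satisfies $0\notin\partial_A(y^*\circ G)(x)$ for all $x\in U$ and $y^*\ne0$.*

*If $X$ is an infinite dimensional $L_p$ space over a $\sigma$-finite measure, then* (ii) *and* (iii) *both hold for $p=\infty$ and both fail for $1\le p<\infty$.*

**PROOF:** By Theorem 5, (i) implies (ii). By Lemma 6, (ii) implies (iii) in any Banach space.

Suppose that $X$ is isomorphic to $Z\times X_1$, with $Z$ as in Theorem 7. The product of the mapping of that theorem with the identity of $X_1$ then violates (iii) at every point, for all nonzero functionals of the form $(y^*,0)$. A space $C(K)$ which is not a Grothendieck space contains a complemented copy of $c_0$ (see [3] and [5]), so (iii) implies (i).

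Finally, $L_\infty$ is isometric to a Grothendieck space $C(K)$, while for $p<\infty$ an infinite dimensional $L_p$ space contains a complemented copy of $\ell_p$. □

**REMARK.** The mapping of Theorem 7 satisfies $G(x+v)-G(x)\in\overline{\operatorname{co}}(\mathcal Sv+\|v\|C)$ with no remainder. So the stronger compactness assumptions of [8] and [10] do not restore inversion.

As $\ell_2$ shows, neither reflexivity nor the Grothendieck property alone implies the inversion property. Some infinite dimensional reflexive spaces nevertheless have it. Assumption (a) of Lemma 2 holds in every reflexive space. Assumption (b) holds if no closed subspace of $X$ is isomorphic to a proper subspace of itself, as one sees by considering $T_1^{-1}T$. Both conditions are met by the hereditarily indecomposable space of Gowers and Maurey [20].

We do not have a characterisation of the inversion property among all Banach spaces. Nor do we know whether Theorem 5 has a version in which compact Lipschitzness is assumed, and obtained, at a single point.
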